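# Adversarial Matroid Semi-Bandits in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a semi-bandit algorithm for any matroid of rank $m$ on $K$ arms that uses $m\cdot\mathrm{polylog}(KT)$ amortized operations and independence queries per round. It attains the minimax regret $O(\sqrt{mKT})$ against an oblivious adversary, and logarithmic regret on stochastic losses.

## 1 Introduction

A round of a matroid semi-bandit problem involves only $m$ of the $K$ arms. Nevertheless, the standard adversarial algorithms work on all $K$ arms in every round. They either solve a convex program over the base polytope [3, 18] or perturb every arm, often many times [12]. The recent best-of-both-worlds algorithm of Chen and Honda [5] handles matroids in polynomial time.

Time sublinear in $K$ is known in two special cases. For $m=1$, Chewi et al. [7] obtained polylogarithmic time, and Sato and Ito [13] obtained constant time. For larger $m$, Tzeng, Ohsaka and Ariu [15] obtained sublinear time for four classes of matroids, but only for stochastic losses. This leaves open whether sublinear time is possible against an adversary, and whether it is possible for general matroids.

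We answer both questions with one algorithm.

First, we show that a perturbed leader can be found among $m\cdot\mathrm{polylog}(KT)$ random candidate arms. As in [13], we sample from an alias table built on a periodically refreshed snapshot, and we freeze the learning rate between refreshes. The candidates are few because a small random sample spans most of a matroid. This principle is due to Karger [10]; see [2] for a related sparsification in basis sampling.

Next, we estimate the losses within the same budget. Geometric resampling [12] can require order $K$ new leaders per round. We use a conditional version of it (compare [6]) that probes a stored pool of leaders.

Finally, we show that this speed costs only a constant factor over the minimax regret, and that the regret is logarithmic on stochastic losses. The analysis uses the potential method of [1], heavy-tailed perturbations as in [8], and the self-bounding technique of [19].

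Table 1 compares the results.

**Table 1.** $\tilde O$ hides powers of $\log(KT)$. Our costs are expected and amortized, after $\tilde O(K)$ preprocessing.

| Algorithm | Matroids | Adversarial regret | $O(\log T)$ stochastic regret | Work per round |
|---|---|---|---|---|
| Mirror descent [3] | all | $O(\sqrt{mKT})$ | – | convex program in $K$ variables |
| Hybrid regularizer [18] | all | $O(\sqrt{mKT})$ | yes | convex program in $K$ variables |
| Geometric resampling [12] | all | $O(m\sqrt{KT\log K})$ | – | $O(K)$ greedy runs on $K$ arms |
| FasterCUCB [15] | uniform, partition, graphic | – | yes | $\tilde O(m)$ |
| FasterCUCB [15] | transversal | – | yes | $\tilde O(m\sqrt K)$ |
| **This paper** | all | $O(\sqrt{mKT})$ | yes | $\tilde O(m)$ operations and queries |

## 2 Background: Matroid Semi-Bandits and Greedy Bases

### 2.1 Problem Setting

Fix a loopless matroid on $[K]$ of rank $1\le m<K$, and a known horizon $T$. In round $t$ the player chooses a basis $A_t$, observes $\ell_{t,i}\in[0,1]$ for $i\in A_t$, and pays $\ell_t(A_t)=\sum_{i\in A_t}\ell_{t,i}$. The adversary is oblivious: the losses may be random, but they are independent of the player's randomness. The pseudo-regret is
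$$R_T=\max_{A\text{ basis}}\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(A)\big).$$
For $T\ge K\ge 2m$, the order $\sqrt{mKT}$ cannot be improved in general, even for partition matroids [3].

We write $x\lesssim y$ when $x$ is at most an absolute constant times $y$.

### 2.2 Greedy Bases and Thresholds

For scores $U\in\mathbb R^K$, let $A(U)$ be the maximum-score basis, found by scanning the arms greedily in decreasing order of score. The *threshold* of arm $i$ is
$$\tau_i(U)=\max\big\{z: i\in\mathrm{span}\{j\ne i:U_j\ge z\}\big\},$$
with $\max\emptyset=-\infty$. It does not depend on $U_i$, is nondecreasing in $U$, and satisfies $\tau_i(U+z\mathbf 1)=\tau_i(U)+z$. For distinct scores, $i\in A(U)$ if and only if $U_i>\tau_i(U)$.

For a basis $A$ and $j\notin A$, let $\mathcal O(j,A)$ be the unique circuit in $A+j$, with $j$ removed. For $A=A(U)$,
$$\tau_i=\min_{j\in \mathcal O(i,A)}U_j\quad(i\notin A),\qquad \tau_i=\max\{U_j:j\notin A,\ i\in \mathcal O(j,A)\}\quad(i\in A).\tag{1}$$
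The first identity holds because the members of $A$ with score at least $z$ span all arms with score at least $z$. For the second, each such $j$ has the lowest score in its circuit, so $\tau_i\ge U_j$. Every other arm except $i$ lies in $\mathrm{span}(A-i)$, which does not contain $i$.

### 2.3 Computational Model

Real arithmetic, rounding, logarithms, exponentials and uniform random numbers have unit cost. The matroid is given by an independence oracle, whose calls we count separately.

We store independent sets as ordered lists in balanced search trees. A *list operation* is an insertion, a deletion, a lookup, or a call $\mathrm{Locate}(I,j)$. This call returns the last element of the shortest prefix of $I$ that spans $j$, or reports that there is none. By binary search, a list operation takes $O(\log K)$ steps and queries. Each query is a stored prefix plus one arm, so it has at most $m+1$ elements.

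On a set of $k$ arms, the greedy basis $A$ and the thresholds of its members can be computed with one sort and $O(k)$ list operations. To find the thresholds, scan $j\notin A$ by decreasing score. While $\mathrm{Locate}(A,j)$ is unmarked, give it the threshold $U_j$, mark it, and move it to the front. This is correct by (1). If we also keep a copy of $A$ sorted by decreasing score, the threshold of any other arm costs one list operation.

## 3 Sampling a Perturbed Leader from a Snapshot

### 3.1 The Perturbation

Fix $\beta\ge1$ and $B\ge2\beta$. We perturb each arm by $g(u)$, where $u$ is uniform on $(0,1)$ and
$$g(u)=\beta u^{-1/2}-4B\ln u+B\ln(1-u).$$
The first term gives the heavy tail that we need for optimal regret. The other two keep probabilities stable when scores move by $B$.

Let $\psi=g^{-1}$ be the survival function of $g(u)$, let $F=1-\psi$, and let $f=F'=1/|g'\circ\psi|$. We have
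$$|g'(q)|=\frac{\beta}{2q^{3/2}}+\frac{4B}q+\frac B{1-q}.$$
Hence, for $w\ge0$,
$$f\le\frac2\beta\min\{\psi^{3/2},\psi F\},\qquad \psi(z-w)\le e^{w/(4B)}\psi(z),\qquad F(z+w)\le e^{w/B}F(z).\tag{2}$$
The ratio $F/f=(1-q)|g'(q)|$ is decreasing in $q=\psi(z)$, and it is at most $2B$ for $q\ge7/8$. Therefore
$$\ln F\text{ is concave},\qquad f/F\ge1/(2B)\text{ wherever }F\le1/8.\tag{3}$$
Directly from the definition of $g$, for $z\ge2\beta$,
$$\beta^2/z^2\le\psi(z)\le4\beta^2/z^2+e^{-z/(8B)},\qquad F(-z)\le e^{-z/B}.\tag{4}$$

**Notation.** Fix a *snapshot* $L\in\mathbb R^K$ of the estimated cumulative losses. For independent uniform $u_1,\dots,u_K$, put
$$U_i=g(u_i)-L_i,\quad D_i=L_i+\tau_i(U),\quad q_i=\psi(D_i),\quad p_i=p_i(L)=\mathbb E q_i,\quad \sigma_i=\frac{\mathbb E q_i^{3/2}}{p_i}\le1,$$
where $\psi(-\infty)=1$. Thus $q_i$ is the probability that $i\in A(U)$ given the other perturbations, and $\sum_ip_i=m$.

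Replacing $L$ by $L+\delta$, with $\delta$ in the *box* $[0,B]^K$, moves each $D_i$ by at most $B$. By (2),
$$p_i/2\le p_i(L+\delta)\le2p_i.\tag{5}$$

### 3.2 Proposed Method: Random Candidates

Order the arms by increasing $L_i$, breaking ties by index. An *$x$-sample* of a set keeps each element independently with probability $x$. For $0\le x<1$, let $S_i(x)$ be the probability that an $x$-sample of the predecessors of $i$ fails to span $i$. Set $S_i(x)=0$ for $x\ge1$, and let $Y_i\in[0,1]$ have survival function $S_i$.

One copy of every $Y_i$ can be drawn with $O(K)$ list operations in total. Give the arms independent uniform keys and scan the arms in the order above. Maintain the minimum-key basis $I$ of the scanned arms, sorted by increasing key. Then $Y_i$ is the key of $\mathrm{Locate}(I,i)$, or $1$ if there is none. Updating $I$ takes at most one insertion or one exchange with the located element.

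Let $n=\lceil5\log_2(KT)\rceil$. For each snapshot we run $n$ independent scans, let $x_i$ be the sum of the $n$ copies of $Y_i$, and set
$$a_i=\min\{1,3x_i\}.$$
Arm $i$ is a *candidate* if $u_i\le a_i$. We generate only the candidates, and compute greedy bases and thresholds using only their scores. Arms not spanned by their predecessors have $a_i=1$, so the candidates always contain a basis.

The candidates can be generated in expected time $O(\sum_ia_i)$. Arms with $a_i>1/2$ are tested directly. The others are stored in an alias table [17] with weights $-\ln(1-a_i)$, which takes $O(K)$ time to build. We draw from this table a Poisson number of times, with mean equal to its total weight. Each arm then appears independently with probability $a_i$, and an arm that appears receives $u_i$ uniform on $(0,a_i)$.

### 3.3 Analysis

**Proposition 3.1.** For all $x,y\ge0$:

1. $S_i(x+y)\le S_i(x)S_i(y)$.
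2. $\sum_iS_i(x)\le\min\{K,m/x\}$.
3. $\Pr(q_i>x+y)\le S_i(x)\Pr(q_i>y)$.

*Proof.* Parts 1 and 3 are trivial when $x+y\ge1$, and part 2 is trivial when $x\ge1$. We exclude these cases.

The union of independent $x$- and $y$-samples is a sample of rate at most $x+y$. If the union does not span $i$, neither sample does. This proves part 1.

The rank of an $x$-sample of $[K]$ is the number of sampled arms not spanned by their sampled predecessors. Its expectation is $x\sum_iS_i(x)$, which proves part 2.

For part 3, take $y>0$; the case $y=0$ follows by right-continuity. The event $q_i>y$ says that $i$ is not spanned by
$$W(y)=\{j\ne i:U_j\ge g(y)-L_i\}.$$
Each $j\ne i$ is absent from $W(y)$ independently, with probability $F(g(y)+L_j-L_i)$. If $j$ precedes $i$, then $L_j-L_i\le0$, and concavity of $\ln F$ gives
$$\frac{\Pr(j\notin W(x+y))}{\Pr(j\notin W(y))}\le\frac{F(g(x+y))}{F(g(y))}=\frac{1-x-y}{1-y}\le1-x.$$
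For other $j$, the ratio is at most $1$. So $W(x+y)$ stochastically contains the union of $W(y)$ and an independent $x$-sample of the predecessors. We conclude as in part 1. ∎

The next corollary extends to matroids the rank-based stability bound that Honda, Ito and Tsuchiya [8] used for $m=1$.

**Corollary 3.2.** $\sum_i\mathbb EY_i\le m\ln(eK)$ and $\sum_i\sigma_i\le4\sqrt{mK}$.

*Proof.* Integrating part 2 over $(0,1)$ against $dx$ gives the first claim. Integrating it against $dx/(2\sqrt x)$ gives $\sum_i\mathbb E\sqrt{Y_i}\le2\sqrt{mK}$.

Integrating parts 1 and 3 over $x,y\ge0$ gives
$$\mathbb EY_i^2\le2(\mathbb EY_i)^2,\qquad \mathbb Eq_i^2\le2p_i\,\mathbb EY_i.$$
Hölder's inequality $\mathbb EY_i\le(\mathbb E\sqrt{Y_i})^{2/3}(\mathbb EY_i^2)^{1/3}$ now yields $\sqrt{\mathbb EY_i}\le\sqrt2\,\mathbb E\sqrt{Y_i}$. By Cauchy–Schwarz,
$$\sigma_i\le\sqrt{\mathbb Eq_i^2/p_i}\le\sqrt{2\mathbb EY_i}\le2\,\mathbb E\sqrt{Y_i}.\qquad∎$$

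**Proposition 3.3.** We have $\mathbb E\sum_ia_i\le3nm\ln(eK)$ and $\mathbb ES_i(x_i)\le2^{-n}$. With probability at least $1-2K2^{-n}$ over $(x,u)$, the following holds for all $\delta\in[0,B]^K$: restricting to the candidates changes neither $A(U-\delta)$ nor any $\tau_i(U-\delta)$.

*Proof.* The first claim follows from Corollary 3.2. For an independent copy $Y_i'$ we have $\mathbb ES_i(Y_i)=\Pr(Y_i'>Y_i)\le1/2$. Part 1 of Proposition 3.1 then gives the second claim.

Suppose $x_j<1/3$. The predecessors $k$ of $j$ with $u_k\le x_j$, and those with $x_j<u_k\le2x_j$, form two disjoint $x_j$-samples. With the stated probability, both samples span $j$ for every such $j$.

If $j$ is not a candidate, then $u_j>3x_j$. Every $k$ in these samples therefore has $U_k-U_j\ge4B\ln(3/2)>B$. So even after any one arm $i$ is deleted, $j$ is spanned by predecessors that outscore it under $U-\delta$. In particular, the greedy scan rejects $j$. By induction along the order, deleting the non-candidates leaves $\mathrm{span}\{j\ne i:U_j-\delta_j\ge z\}$ unchanged for all $i$ and $z$. ∎

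## 4 Estimating Losses from a Snapshot

### 4.1 Proposed Method: Resampling from a Pool

We use an observed loss only when its arm clears its threshold by a margin of $B$. Such an arm belongs to $A(U-\delta)$ for every $\delta$ in the box. The probability of this event depends only on the snapshot, so one pool of samples can serve many rounds.

Let $b_0=\lfloor K/(m\ln(eK))\rfloor$. Time is divided into blocks $s=1,\dots,\bar s$. If $t_s$ rounds precede block $s$, its parameters are
$$\beta_s=\big\lceil\sqrt{t_s+K/m}\,\big\rceil,\qquad b_s=\beta_s+b_0,\qquad B_s=2b_s,$$
and its length is $b_s$. We drop the index $s$ within a block. Initially $L=0$.

> **Algorithm 1 (one block)**
>
> **Preparation.**
> 1. Build the sampler of Section 3.2 for the snapshot $L$.
> 2. Compute $\gamma_i=L_i+\tau_i(-L)$ using all arms. Call $i$ *far* if $\gamma_i\ge6B\sqrt K$, and *near* otherwise. Set $Q_i=\beta^2/\gamma_i^2$ for far arms and $Q_i=a_i$ for near arms.
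> 3. Draw a pool of $N=nb$ independent score vectors $U^{(1)},\dots,U^{(N)}$. Store their greedy bases and the thresholds of the basis members. Set $\hat\Lambda=0$.
>
> **Each of the $b$ rounds.**
>
> 4. Draw a fresh $U$. Play $A(U-\delta)$, where $\delta_i=\min\{\hat\Lambda_i,B\}$.
> 5. *Record* each $i\in A(U)$ with $u_i\le Q_i$ and $U_i>\tau_i(U)+B$.
> 6. For each recorded $i$, make independent *probes* until one succeeds. A probe draws $k$ uniformly from $\{0,\dots,N\}$ and $v$ uniformly from $(0,Q_i)$. It succeeds if $k=0$ or $g(v)-L_i>\tau_i(U^{(k)})+B$.
> 7. If this takes $G_i$ probes, add $\hat\ell_{t,i}=\ell_{t,i}G_i/Q_i$ to $\hat\Lambda_i$. Unrecorded arms have $\hat\ell_{t,i}=0$.
>
> **End of the block.** Set $L\leftarrow L+\hat\Lambda$.

Steps 3–6 use only the candidates of each score vector.

### 4.2 Analysis

We complete the last block with zero losses. Every round $t$ of block $s$ satisfies $t\le3\beta_s^2$, and $\beta_{\bar s}\le2\sqrt{T+K/m}$. So the padded horizon is $O(T+K/m)$, and the schedule satisfies
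$$\sum_{s:\beta_s\le y}\frac{b_s}{\beta_s}\le6y,\qquad\sum_{s<\bar s}\frac{b_s}{\beta_s^2}\le3\ln(eT),\qquad\beta_s-\beta_{s-1}\le\frac{3b_s}{\beta_s}.\tag{6}$$
Since $b_s\ge\beta_s$, at most $6y$ blocks have $\beta_s\le y$.

**Notation.** Condition on everything up to and including step 2, and fix an arm $i$. Put
$$\rho_i=\mathbb E\min\{Q_i,\psi(D_i+B)\},\qquad\mu=\rho_i/Q_i.$$
Given the pool, a probe that draws $k\ge1$ succeeds with some probability $z_k\in[0,1]$. The $z_k$ are i.i.d. with mean $\mu>0$. A probe therefore succeeds with probability $\mu/c_i$, where
$$c_i=\frac{(N+1)\mu}{1+\sum_kz_k}.$$

**Proposition 4.1.** With $\varepsilon_i=(Q_i-\rho_i)/(N\rho_i)$,
$$1-\varepsilon_i\le\mathbb Ec_i\le1,\qquad\mathbb Ec_i^2\le2,\qquad\mathbb E(c_i-1)^2\le5\varepsilon_i.$$

*Proof.* Note that $\varepsilon_i=(1-\mu)/(N\mu)$. Jensen's inequality gives $\mathbb Ec_i\ge(N+1)\mu/(1+N\mu)\ge1-\varepsilon_i$.

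To bound $\mathbb Ec_i$ and $\mathbb Ec_i^2$ from above, convexity lets us replace $\sum_kz_k$ by $M\sim\mathrm{Bin}(N,\mu)$. Shifting the binomial index gives
$$\mathbb E\frac1{M+1}\le\frac1{(N+1)\mu},\qquad\mathbb E\frac1{(M+1)(M+2)}\le\frac1{(N+1)(N+2)\mu^2}.$$
Hence $\mathbb Ec_i\le1$ and $\mathbb Ec_i^2\le2$. Next,
$$\frac{N+1}{(M+1)^2}=\frac{N+2}{(M+1)(M+2)}+\frac{N-M}{(M+1)^2(M+2)}.$$
By another index shift, the last term has expectation
$$\frac{1-\mu}\mu\,\mathbb E\frac{\mathbb I[M\ge1]}{M(M+1)}\le\frac{1-\mu}\mu\,\mathbb E\frac3{(M+1)(M+2)}.$$
So $\mathbb Ec_i^2\le1+3\varepsilon_i$. Together with $\mathbb Ec_i\ge1-\varepsilon_i$, this gives the last claim. ∎

**Theorem 4.2.** Algorithm 1 uses $O((K+mT)\log^4(KT))$ operations and independence queries in expectation.

*Proof.* We count list operations in a block, charging a sort to its elements. Steps 1 and 2 and the final update take $O(nK)$, and $K\le bmn$.

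Each of the $(n+1)b$ score vectors has $O(mn^2)$ candidates in expectation, by Proposition 3.3. Section 2.3 processes it with proportionally many list operations.

Proposition 4.1 applies whether thresholds are computed from all arms or from the candidates. In a round, arm $i$ is recorded with probability at most $\rho_i$, and then needs $c_i/\mu$ probes on average given the pool. Its expected number of probes is thus at most $Q_i\mathbb Ec_i\le Q_i$. Each probe takes $O(1)$ list operations, and $\sum_iQ_i\le1+\sum_ia_i$.

A block therefore takes $O(bmn^3)$ list operations in expectation, each of cost $O(n)$. Summing over the padded horizon proves the claim. ∎

**Corollary 4.3.** For uniform, partition and graphic matroids, the total expected running time, with no oracle, is $O((K+mT)\log^4(KT))$.

*Proof.* In a uniform or partition matroid, Locate returns the last listed element of the relevant part if that part is full. One search tree per part suffices. In a graphic matroid, Locate returns the last listed edge on a forest path. Dynamic trees [14] support this query and the updates in $O(\log K)$ amortized time. There are at most $m$ parts or $2m$ non-isolated vertices, so each structure is initialized in $O(m)$ time. ∎

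For the regret analysis we use an *ideal* algorithm, which differs in two ways. It uses all arms in place of the candidates, and it resets $x_i$ to $1$ whenever $S_i(x_i)>1/2$.

**Proposition 4.4.** The two algorithms can be coupled to play identically except with probability $O(1/(mT))$.

*Proof.* Give them the same random variables. By Proposition 3.3 and Markov's inequality, a block has a reset with probability at most $2K2^{-n}$. A score vector violates the conclusion of Proposition 3.3 with at most the same probability. There are $O(n(T+K))$ blocks and score vectors in total, and $2^{-n}\le(KT)^{-5}$. ∎

The two regrets therefore differ by $O(1)$. From now on we analyze the ideal algorithm, which records arm $i$ with probability exactly $\rho_i$.

## 5 Minimax Regret

### 5.1 Recording Probabilities

**Proposition 5.1.** Every arm satisfies $p_i\lesssim\rho_i\le p_i$ and $1-\rho_i\lesssim1-p_i$. Far arms satisfy $Q_i\le8p_i$. Near arms satisfy $p_i\ge\beta^2/(288B^2K)$.

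*Proof.* Clearly $\rho_i\le p_i$. By the properties of thresholds,
$$\gamma_i+\min_jg(u_j)\le D_i\le\gamma_i+\max_jg(u_j).$$
With probability at least $1/2$, all $u_j\ge1/(2K)$. Then $\max_jg(u_j)\le5B\sqrt K$, so $D_i+B\le\gamma_i+6B\sqrt K$. By (4), this gives the stated bound for near arms, and $\rho_i\ge Q_i/8$ for far arms.

*Far arms.* Put $y=\gamma_i/B\ge6\sqrt K$. Since $B\le4\beta\sqrt K$, we have $Q_i\ge y^{-4}$. By (4),
$$p_i\le\psi(\gamma_i/2)+Ke^{-y/2}\le16Q_i+e^{-y/16}+y^2e^{-y/2}\lesssim Q_i\lesssim\rho_i.$$
Since $g(1/2)<3B$, the first inequality also gives $p_i\le1/2+Ke^{-3\sqrt K}\le2/3$.

*Near arms.* We have $S_i(Q_i)\le1/2$. Integrating part 3 of Proposition 3.1 over $y$ gives $\mathbb E(q_i-Q_i)^+\le p_i/2$. By (2), $\rho_i\ge\frac12\mathbb E\min\{Q_i,q_i\}\ge p_i/4$. If $Q_i<1$, then $x_i<1/3$. In that case $\Pr(q_i>1/3)\le S_i(1/3)\le1/2$, so $p_i\le2/3$.

We have shown that $1-p_i\ge1/3$ whenever $Q_i<1$. If $Q_i=1$, then $1-\rho_i=\mathbb EF(D_i+B)\le e(1-p_i)$ by (2). ∎

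### 5.2 One Block

Let $\bar g=g-\mathbb Eg(u)$, and define
$$\Phi(L)=\mathbb E\max_A\sum_{i\in A}\big(\bar g(u_i)-L_i\big),\qquad h_i=\frac{p_i\min\{\sigma_i,1-p_i\}}\beta,\qquad h_i'=\frac{p_i\sigma_i}\beta.$$
Then $\nabla\Phi=-p(\cdot)$, and $\Phi(L)\ge-L(A)$ for every basis $A$.

**Proposition 5.2.** For $\delta,\delta'\in[0,B]^K$, $v\in\mathbb R^K$ and $J\in[0,\infty)^K$:

1. $0\le v^\top\nabla^2\Phi(L+\delta)v\lesssim\sum_ih_iv_i^2$.
2. $|p_i(L+\delta)-p_i(L+\delta')|\lesssim Bh_i'$.
3. $\Phi(L+\delta+J)-\Phi(L+\delta)+\langle p(L+\delta),J\rangle\lesssim\sum_ih_i'J_i^2$.

*Proof.* Since $|g'|$ is convex, the smooth bounded density $f$ is unimodal. So $f'$ is integrable, and $\Phi$ is twice continuously differentiable.

The probability $p_i$ is nondecreasing in $L_j$ for $j\ne i$, and is unchanged by adding a constant to $L$. Thus $\nabla^2\Phi$ is a graph Laplacian, and it lies between $0$ and twice its diagonal. On the box, its $i$-th diagonal entry is the expectation of $f$ at a point within $B$ of $D_i$. By (2), this entry is $\lesssim\beta^{-1}\min\{\mathbb Eq_i^{3/2},\mathbb E[q_i(1-q_i)]\}\le h_i$. This proves part 1.

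By (2), $f(z)\lesssim q_i^{3/2}/\beta$ for all $z\ge D_i-B$. This gives part 2. For $w\in[0,1]$, it also gives
$$p_i(L+\delta)-p_i(L+\delta+wJ)\le p_i(L+\delta)-p_i(L+\delta+wJ_i\mathbf e_i)\lesssim h_i'J_i.$$
Multiplying by $J_i$, summing over $i$ and integrating over $w$ proves part 3. ∎

**Proposition 5.3.** Condition on the loss sequence and on everything up to and including step 2 of a block. Number its rounds $1,\dots,b$, and let $\hat\Lambda_t$ be the value of $\hat\Lambda$ after round $t$. Then
$$\mathbb E\Big[\sum_{t=1}^b\ell_t(A_t)+\Phi(L+\hat\Lambda_b)-\Phi(L)\Big]\lesssim\frac b\beta\sum_i\min\{\sigma_i,1-p_i\}+\frac1n\sum_i(Q_i-\rho_i).$$

*Proof.* Let $\Lambda_t=\sum_{r\le t}\ell_r$, $\delta_t=\min\{\hat\Lambda_t,B\}$ coordinatewise, and $\pi_t=p(L+\delta_{t-1})$. Since $U$ is fresh, $\mathbb E\ell_t(A_t)=\mathbb E\langle\pi_t,\ell_t\rangle$. Put $\mathcal E=\beta^{-1}\sum_i\min\{\sigma_i,1-p_i\}$. Proposition 5.1 gives
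$$\sum_i\frac{h_i}{\rho_i}\lesssim\mathcal E,\qquad\sum_ih_i'\frac{1-\rho_i}{\rho_i}\lesssim\mathcal E.\tag{7}$$

*Moments.* Steps 5–7 do not involve $\delta$. Given the pool, the vectors $\hat\ell_1,\dots,\hat\ell_b$ are therefore independent. The moments of the geometric distribution give
$$\mathbb E[\hat\ell_{t,i}\mid\text{pool}]=c_i\ell_{t,i},\qquad\mathbb E[\hat\ell_{t,i}^2\mid\text{pool}]=\ell_{t,i}^2\Big(\frac{2c_i^2}{\rho_i}-\frac{c_i}{Q_i}\Big).$$
The conditional variance is thus at most $2c_i^2(1-\rho_i)/\rho_i+c_i^2-c_i$. By Proposition 4.1, $\mathbb E(c_i^2-c_i)\le\mathbb E(c_i-1)^2\le5(1-\rho_i)/(N\rho_i)$. Adding the variances and the squared conditional bias, and using $N\ge b$, we obtain
$$\mathbb E\hat\ell_{t,i}^2\le\frac4{\rho_i},\qquad\mathbb E(\hat\Lambda_{t,i}-\Lambda_{t,i})^2\lesssim b\,\frac{1-\rho_i}{\rho_i}.\tag{8}$$

*Reusing the pool.* We have
$$\mathbb E\langle\pi_t,\ell_t-\hat\ell_t\rangle=\mathbb E\sum_i\pi_{t,i}(1-c_i)\ell_{t,i},$$
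where $\pi_t$ and $c$ are correlated. We compare $\pi_t$ with the deterministic vector $\pi_t^\circ=p(L+\Lambda_{t-1})$.

Both $\Lambda_{t-1}$ and $\delta_{t-1}$ lie in the box, and $|\delta_{t-1,i}-\Lambda_{t-1,i}|\le|\hat\Lambda_{t-1,i}-\Lambda_{t-1,i}|$. Integrate the Hessian along the segment between them. Cauchy–Schwarz, part 1 of Proposition 5.2, (7) and (8) give
$$\mathbb E\sum_i(\pi_{t,i}-\pi^\circ_{t,i})(1-c_i)\ell_{t,i}\lesssim\Big(\sum_i\frac{h_ib}{\rho_i}\Big)^{1/2}\Big(\sum_i\frac{h_i}{N\rho_i}\Big)^{1/2}\lesssim\mathcal E.$$
By (5) and Propositions 4.1 and 5.1, the remaining part is
$$\sum_i\pi^\circ_{t,i}(1-\mathbb Ec_i)\ell_{t,i}\le2\sum_ip_i\varepsilon_i\lesssim\frac1N\sum_i(Q_i-\rho_i).$$
Summed over the $b$ rounds, these two terms are within the claimed bound.

*Inside the box.* Write $J_t=\hat\Lambda_t-\delta_t$, so that $\hat\ell_t=(\delta_t-\delta_{t-1})+(J_t-J_{t-1})$. Both increments are nonnegative. Taylor's theorem gives
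$$\sum_t\langle\pi_t,\delta_t-\delta_{t-1}\rangle+\Phi(L+\delta_b)-\Phi(L)\lesssim\sum_{t,i}h_i\hat\ell_{t,i}^2.$$
By (7) and (8), the right side has expectation $O(b\mathcal E)$.

*The overflow.* Parts 2 and 3 of Proposition 5.2 give
$$\sum_t\langle\pi_t,J_t-J_{t-1}\rangle+\Phi(L+\hat\Lambda_b)-\Phi(L+\delta_b)\lesssim\sum_ih_i'\big(BJ_{b,i}+J_{b,i}^2\big).$$
If $J_{b,i}>0$, then $\hat\Lambda_{b,i}-\Lambda_{b,i}\ge b+J_{b,i}$, because $B=2b$ and $\Lambda_{b,i}\le b$. Hence $BJ_{b,i}+J_{b,i}^2\le(\hat\Lambda_{b,i}-\Lambda_{b,i})^2$. By (7) and (8), the right side again has expectation $O(b\mathcal E)$.

Adding the three contributions proves the claim. ∎

### 5.3 All Blocks

Let $H$ be the binary entropy, and note that $H(p)\le p\ln(e/p)\le2\sqrt p$. Using the snapshot of block $s$, define
$$X_s=\sum_i\Big(\min\{\sigma_i,1-p_i\}+\sqrt{p_i}-p_i+H(p_i)\Big),\qquad V_s=\frac1n\sum_i(Q_i-\rho_i).$$
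Proposition 3.3 gives $\mathbb E\sum_iQ_i\lesssim\min\{K,nm\ln(eK)\}$, since far arms and resets add only $O(1)$. Together with Corollary 3.2 and $n\ge\ln(eK)$, this yields
$$X_s\lesssim\sqrt{mK},\qquad\mathbb EV_s\lesssim\min\{\sqrt{mK},\,m\ln(eK)\}.\tag{9}$$

**Theorem 5.4.** For every matroid and every $T$, Algorithm 1 satisfies $R_T\lesssim\sqrt{mKT}$.

*Proof.* Let $\Phi_s$ and $L^s$ be the potential and the snapshot of block $s$. We have $\bar g_s-\bar g_{s-1}=(\beta_s-\beta_{s-1})\xi$, where
$$\xi(u)=u^{-1/2}-8\ln u+2\ln(1-u)-8.$$
Since $\xi$ is decreasing, its integral over any event of probability $p$ is at most $\int_0^p\xi\le2(\sqrt p-p)+8H(p)$. Evaluate both potentials at the maximizer for $\Phi_s$. By (6),
$$\Phi_s(L^s)-\Phi_{s-1}(L^s)\lesssim(b_s/\beta_s)X_s.$$
The same calculation for $\bar g_1$, together with $\sum_iH(p_i)\le m\ln(eK)$, gives
$$\Phi_1(0)\lesssim\beta_1\sqrt{mK}+b_0m\ln(eK)\lesssim K.$$
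For every basis $A$, the inequality $\mathbb Ec_i\le1$ implies
$$-\mathbb E\Phi_{\bar s}(L^{\bar s+1})\le\mathbb EL^{\bar s+1}(A)\le\mathbb E\sum_t\ell_t(A).$$
Summing Proposition 5.3 over the blocks now gives
$$R_T\lesssim K+\sum_{s\le\bar s}\mathbb E\Big[\frac{b_s}{\beta_s}X_s+V_s\Big].\tag{10}$$
By (6) and (9), this is $O(K+\sqrt{mKT})$. If $K\le mT$, then $K\le\sqrt{mKT}$. Otherwise $R_T\le mT\le\sqrt{mKT}$ trivially. Proposition 4.4 transfers the bound to Algorithm 1. ∎

## 6 Extension to Stochastic Losses

Following [19], suppose that there are a basis $A^*$, gaps $\Delta_i\in(0,1]$ for $i\notin A^*$, and $C\ge0$ such that
$$R_T\ge\mathbb E\sum_{t=1}^T\sum_{i\in A_t\setminus A^*}\Delta_i-C.\tag{11}$$
The parameter $C$ allows for corrupted losses. The algorithm does not know $A^*$, $\Delta$ or $C$.

Condition (11) holds with $C=0$ for i.i.d. losses with mean $\bar\ell$ and a unique optimal basis $A^*$, where $\Delta_i=\min_{A\ni i}\bar\ell(A)-\bar\ell(A^*)$. Indeed, for every basis $A$ there is a bijection $\varphi:A\setminus A^*\to A^*\setminus A$ such that each $A^*-\varphi(i)+i$ is a basis [4]. Summing these exchanges gives $\bar\ell(A)-\bar\ell(A^*)\ge\sum_{i\in A\setminus A^*}\Delta_i$. This kind of decomposition is standard for matroid bandits [9, 11].

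**Notation.** For a snapshot, let $Z=\sum_{i\notin A^*}p_i=\sum_{i\in A^*}(1-p_i)$.

**Proposition 6.1.** If $Z\le1/20$, then $\sigma_i\lesssim\sqrt{p_i}$ for every $i\notin A^*$.

*Proof.* Let $\tau^*=\min_{j\in \mathcal O(i,A^*)}U_j$. Always $\tau_i\ge\tau^*$. By (1), equality holds when $A(U)=A^*$, which has probability at least $1-Z$.

Choose $z$ with $\sum_{j\in \mathcal O(i,A^*)}F(z+L_j)=1/8$, and put $q^*=\psi(z+L_i)$. Independence gives $\Pr(\tau^*\le z)\ge1-e^{-1/8}>1/10$. Therefore $\Pr(\tau_i\le z)\ge1/20$, and $p_i\ge q^*/20$.

By (3) and a union bound, $\Pr(\tau^*\le z-w)\le e^{-w/(2B)}$ for $w\ge0$. By (2), $q_i\le q^*e^{(z-\tau^*)^+/(4B)}$. Hence $\mathbb Eq_i^{3/2}\le4(q^*)^{3/2}\lesssim p_i^{3/2}$. ∎

**Theorem 6.2.** Under (11), Algorithm 1 satisfies
$$R_T\lesssim R^*+\sqrt{CR^*},\qquad R^*=\sum_{i\notin A^*}\frac{\ln(eT)}{\Delta_i}+\frac{mK}{\Delta_{\min}}.$$

*Proof.* By Proposition 4.4, the ideal algorithm satisfies (11) with $C+O(1)$ in place of $C$. This change does not affect the claim.

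We first show that
$$X_s\lesssim\sum_{i\notin A^*}\sqrt{p_i}+\sqrt{mK}\,Z,\qquad\text{and}\qquad V_s\lesssim\frac{KZ}n\ \text{ if }\beta_s\ge b_0.\tag{12}$$
If $Z>1/20$, the first bound follows from (9). Otherwise Proposition 6.1 handles the arms outside $A^*$. The arms in $A^*$ contribute $O(Z)$ plus their entropies. By concavity, these entropies sum to at most $Z\ln(em/Z)\le2\sqrt Z+Z\ln m$, and $\sqrt Z\le\sum_{i\notin A^*}\sqrt{p_i}$.

For the second bound, $\beta_s\ge b_0$ implies $B\le4\beta$. Proposition 5.1 then gives $Q_i\lesssim Kp_i$, which we use outside $A^*$. It also gives $Q_i-\rho_i\lesssim1-p_i$, which we use inside $A^*$. This proves (12).

Fix $\lambda\in(0,1]$ and a constant $C_1\ge1$, and put $\theta=\lambda\Delta_{\min}$. In (10), use (6) and (9) for the following terms.

- The terms $X_s$ with $\beta_s\le C_1\sqrt{mK}/\theta$ contribute $O(C_1mK/\theta)$.
- The terms $V_s$ with $\beta_s\le b_0+C_1K/(n\theta)$ contribute $O(K+C_1mK/\theta)$.
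- The last block contributes $O(K)$, since $b_s/\beta_s\le1+\sqrt{K/m}$.

Use (12) for all other terms. For an absolute constant $C_2\ge1$ that does not depend on $C_1$, we get
$$R_T\le C_2\Bigg(\frac{C_1mK}\theta+\mathbb E\sum_{s<\bar s}b_s\sum_{i\notin A^*}\Big(\frac{\sqrt{p_{s,i}}}{\beta_s}+\frac{\lambda\Delta_ip_{s,i}}{C_1}\Big)\Bigg),$$
where $p_{s,i}$ denotes $p_i$ in block $s$. On the other hand, (5) and (11) give
$$R_T\ge\frac12\mathbb E\sum_{s<\bar s}b_s\sum_{i\notin A^*}\Delta_ip_{s,i}-C.$$
Take $C_1=8C_2$ and write $R_T=(1+\lambda)R_T-\lambda R_T$. Since
$$\frac{2C_2\sqrt p}{\beta}-\frac{\lambda\Delta p}4\le\frac{4C_2^2}{\lambda\Delta\beta^2},$$
the second inequality in (6) yields $R_T\lesssim R^*/\lambda+\lambda C$. Choosing $\lambda=\sqrt{R^*/(R^*+C)}$ completes the proof. ∎

## 7 Conclusion

On every matroid, regret $O(\sqrt{mKT})$ and logarithmic stochastic regret can be attained together with $\tilde O(K+mT)$ operations and independence queries. Up to logarithms, this is the cost of listing the arms once and writing down the chosen bases. The time bound is expected and amortized, the adversary is oblivious, and we have not optimized the constants. Worst-case time per round and adaptive adversaries are not covered by our analysis.
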